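# The $\{\ell_1,\ell_2,\ell_\infty\}$ Rate in High-Dimensional Errors-in-Variables Models under Nearly Sharp Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression with noisy covariates when the noise variances are known up to an error $b$. Belloni, Rosenbaum and Tsybakov obtained $\ell_q$-rates for this model, provided that $b$ and $r\asymp\sqrt{(\log p)/n}$ are both small compared with $1/s$, where $s$ is the sparsity. We obtain the same rates under weaker conditions, by convex programming and without knowing $s$. The condition $sb\lesssim1$ becomes $s^{1/q}b\lesssim1$, and we show that this is sharp. For i.i.d. designs, the condition $sr\lesssim1$ becomes $s^{\max(1/q,1/2)}r\lesssim1$ up to logarithms, and the exponent is sharp for $q\le2$. In particular, if the population $\ell_\infty$-sensitivity is bounded below, one estimator attains the rate for every $1\le q\le\infty$ as soon as $b$ and $(s\log p)/n$ are below a constant.

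## 1. Introduction

We observe $y\in\mathbb R^n$ and an $n\times p$ matrix $Z$ satisfying
$$y=X\theta^*+\xi,\qquad Z=X+W.$$
The design $X$ is not observed, $\xi$ and $W$ are centered noises, and $\theta^*$ has at most $s$ non-zero components. The variances of the columns of $W$ form a diagonal matrix $D$. We are given a diagonal matrix $\widehat D$ whose entries are within $b$ of those of $D$. If we only know that the entries of $W$ are bounded by $\bar\delta$, we take $\widehat D=0$ and $b=\bar\delta^2$. For a confidence parameter $\varepsilon$, put
$$r=\sqrt{\frac{\log(p/\varepsilon)}{n}},\qquad \mathcal R=r(1+|\theta^*|_2)+b|\theta^*|_\infty .$$

The Matrix Uncertainty (MU) selector was introduced in [14]. The conic estimator of [3] attains the minimax rate $s^{1/q}r(1+|\theta^*|_2)$ when $b\lesssim r$. Belloni, Rosenbaum and Tsybakov [2] treated larger $b$ by adding an $\ell_\infty$ penalty. Suppose that the $\ell_q$-sensitivity of the design, defined in Section 2, satisfies
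$$\kappa_q\ge cs^{-1/q}.\tag{1}$$
Theorems 1 and 2 of [2] then give
$$|\hat\theta-\theta^*|_q\le Cs^{1/q}\mathcal R\tag{2}$$
and a prediction error of order $s\mathcal R^2$, under the side condition
$$r+b\le c_1\kappa_1,\qquad\text{that is,}\qquad s(r+b)\lesssim1.\tag{3}$$
Without (3), their bounds have $|\theta^*|_1$ in place of both $|\theta^*|_2$ and $|\theta^*|_\infty$. Condition (3) limits the sparsity to $\sqrt{n/\log p}$ and the size of bounded errors to $\bar\delta\lesssim s^{-1/2}$.

The pivotal estimator of [1] needs the same condition, and the analysis of the conic estimator in [15] also restricts $s$ to the order $\sqrt{n/\log p}$. The non-convex corrected Lasso [10, 15] allows $s\log p\lesssim n$ for $q\le2$. It requires a restricted eigenvalue (RE) condition, an accurate $\widehat D$, and tuning that depends on the size of $\theta^*$. The sup-norm bounds of [11] rest on incoherence or on a lower bound for the non-zero coefficients. For $W=0$ and a design with i.i.d. entries, Chen, Li, Tian and Zhu [4] recently reached the optimal sup-norm rate with $n\asymp s\log p$ by sample splitting.

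We show that $r$ and $b$ are governed by two different sensitivities: $b$ should be compared with $\kappa_\infty$, and $r$ with $\kappa_2$. The table lists conditions under which (1) implies (2) for an estimator that does not use $s$. Each displayed quantity must be below a small constant.

| Result | Design | Sampling error | Variance error |
|---|---|---|---|
| [1, 2] | deterministic | $sr$ | $sb$ |
| Theorem 1 | deterministic | $sr$ | $s^{1/q}b$ |
| Theorem 1 | deterministic, RE, $q\ge2$ | $s^{1-1/q}r$ | $s^{1/q}b$ |
| Theorem 3 | i.i.d. | $s^{\max(1/q,1/2)}r\log^4n$ | $s^{1/q}b$ |
| Theorem 3 | i.i.d., RE or $q=\infty$ | $s^{1/2}r$ | $s^{1/q}b$ |

For i.i.d. designs, (1) is imposed on the population covariance matrix. Theorem 4 shows that, for every finite $q$, no estimator can attain (2) without knowing $s$ once $s^{1/q}b$ or $s^{1/q}n^{-1/2}$ is of order one. If a lower bound on $\kappa_1$ is known, Theorem 2 removes the condition on $b$ altogether.

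Section 2 sets out the assumptions and three preliminary lemmas, which are proved in the Appendix. Sections 3 and 4 treat deterministic and random designs. Section 5 contains the lower bounds and the questions we leave open.

## 2. Notation, assumptions, and preliminary lemmas

### 2.1. Notation

We write $|\cdot|_q$ for the $\ell_q$-norm, taken entrywise for matrices, and $e_j$ for the basis vectors. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. A variable $\zeta$ is $\gamma$-sub-gaussian if $\mathbb Ee^{t\zeta}\le e^{\gamma^2t^2/2}$ for all $t$. A vector is $\gamma$-sub-gaussian if its inner product with each unit vector is.

Throughout, $p\ge2$, $1\le s\le p$, $0<\varepsilon\le1/2$ and $r\le1$. Constants $C,c,c_1,\dots$ depend only on the parameters $\sigma,\sigma_*,\sigma_x,m_2,u$ introduced below. As in [2], tuning constants may depend on these parameters. Ties in a convex program are broken by least Euclidean norm, and an infeasible program returns $0$.

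### 2.2. Design matrix

We use one of two assumptions. Each specifies a matrix $\Psi$, and hence a norm
$$\|v\|=(|v|_2^2+v^T\Psi v)^{1/2},$$
whose dual norm we denote by $\|\cdot\|_*$.

**(A1)** *$X$ is deterministic and $\Psi=X^TX/n$.*

**(A1′)** *The rows $(x_i,w_i,\xi_i)$ are i.i.d. and independent of $\widehat D$. The vector $x_i$ is independent of $(w_i,\xi_i)$, $\Psi=\mathbb Ex_ix_i^T$, and $x_i^Tv$ is $\sigma_x\|v\|$-sub-gaussian for every $v$.*

In both cases we assume $\max_j\Psi_{jj}\le m_2$. No bound on the largest eigenvalue of $\Psi$ is imposed.

Fix $u>1$; in [2] it is one plus the sum of the two penalty weights. Let $C_J(u)=\{v:|v_{J^c}|_1\le u|v_J|_1\}$. The sensitivities [5], which are close to the cone invertibility factors of [16], and the restricted eigenvalue are
$$\kappa_q(s,u)=\min_{|J|\le s}\ \min_{0\ne v\in C_J(u)}\frac{|\Psi v|_\infty}{|v|_q},\qquad \kappa_{RE}=\min_{|J|\le s}\ \min_{0\ne v\in C_J(u)}\frac{v^T\Psi v}{|v|_2^2}.$$
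We write $\kappa_q=\kappa_q(s,u)$ and assume $\kappa_1>0$. The RE condition means $\kappa_{RE}\ge c$.

The sensitivities increase with $q$. On the cones, $|v|_1\le(1+u)s^{1-1/q}|v|_q$, and interpolation gives $|v|_2\le(1+u)s^{1/2-1/q}|v|_q$ for $q\ge2$. Hence (1) implies
$$\kappa_1\gtrsim s^{-1},\qquad\kappa_2\gtrsim s^{-\max(1/q,1/2)},\qquad\kappa_\infty\gtrsim s^{-1/q}.\tag{4}$$

Set $u'=(1+u)/2$ and
$$\omega=\kappa_1(s,u')\ge\kappa_1,\qquad\varphi=\max(\kappa_\infty,\kappa_{RE}),$$
$$S(v)=|\Psi v|_\infty+\omega|v|_1,\qquad Q(v)=v^T\Psi v+\omega|v|_1^2 .$$
Note that $Q(v)\le|v|_1S(v)\le S(v)^2/\omega$.

The first lemma turns conditions on cones into inequalities on the whole space. Part (b) has the form of the conditions studied in [8].

**Lemma 1.** *For all $v\in\mathbb R^p$, $|J|\le s$ and $1\le q\le\infty$:*

(a) $\omega\,(u'|v_J|_1-|v_{J^c}|_1)_+^2\le u'^2\,v^T\Psi v$, *and* $\omega\le m_2/s$;

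(b) $\kappa_q|v|_q\le CS(v)$;

(c) $\varphi\le m_2$ *and* $\varphi\|v\|^2\le CQ(v)$;

(d) *with* $\bar\kappa=\max(\kappa_2,\sqrt{\omega\varphi})$, *we have* $\bar\kappa^2\le C\omega$ *and* $\bar\kappa\|v\|\le CS(v)$.

The second lemma says that a residual of small dual norm can be cancelled at a small cost.

**Lemma 2.** *Let $A=\Psi+B$, where $B$ is diagonal and $|B|_\infty\le c_1\kappa_\infty$ with $c_1$ small enough. Then $S(v)\le2(|Av|_\infty+\omega|v|_1)$ for all $v$. Moreover, the following hold for every $\chi\in\mathbb R^p$.*

(a) *There is $d$ with $|d|_1\le C\|\chi\|_*/\kappa_2$ and $|\chi-Ad|_\infty\le C\omega\|\chi\|_*/\kappa_2$.*

(b) *If $\delta>0$ and $\delta\ge C'\|\chi\|_*\sqrt{\omega/\varphi}$ for a large enough constant $C'$, there is $d$ with*
$$|\chi-Ad|_\infty\le\delta,\qquad\|d\|\le\frac{C\|\chi\|_*}{\varphi},\qquad\omega|d|_1\le\min\Big\{\delta,\frac{C\omega\|\chi\|_*^2}{\varphi\delta}\Big\}.$$

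### 2.3. Disturbances

**(A2)** *The $\xi_i$ are independent and $\sigma$-sub-gaussian.*

**(A3)** *The rows $w_i$ of $W$ are independent, $\sigma_*$-sub-gaussian and independent of $\xi$. The matrix $D=\frac1n\sum_i\mathbb Ew_iw_i^T$ is diagonal.*

**(A4)** *The matrix $\widehat D$ is diagonal, the number $b\ge0$ is known, and $|\widehat D-D|_\infty\le b$ with probability at least $1-\varepsilon$.*

Diagonality of $D$ is implicit in Lemma 1 of [2]. Assumption (A4) covers both settings of that paper: bounded errors and estimated variances. We always work on the event in (A4), and from now on $A=\Psi+D-\widehat D$.

### 2.4. Bounds on the stochastic error terms

Under (A1′), a *block of weight* $\nu\ge1$ is a fixed set of $\lceil n/(16\nu)\rceil$ rows. Under (A1), the only block is the whole sample, and it has weight $1$. For a block $I$, let
$$G=\frac1{|I|}\sum_{i\in I}z_iz_i^T,\quad\hat\gamma=\frac1{|I|}\sum_{i\in I}z_iy_i,\quad E=G-\Psi-D,\quad\hat A=G-\widehat D=A+E .$$

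**Lemma 3.** *Assume (A1) or (A1′), together with (A2) and (A3). There is a constant $C_0\ge\max(1,m_2)$ such that, with $\mu=C_0r$, each of the following holds for a block of weight $\nu$ with probability at least $1-\varepsilon/(25p)$:*

(a) *if $\nu=1$, then* $|\hat\gamma-(G-D)\theta^*|_\infty\le\mu(1+|\theta^*|_2)$;

(b) *for a given vector $v$,* $|Ev|_\infty\le\nu\mu\|v\|$;

(c) *for all $h,v$ simultaneously,* $|h^TEv|\le\nu\mu\big(|h|_1\|v\|+\|h\|\,|v|_1+\mu|h|_1|v|_1\big)$.

Define
$$\rho(\theta)=\mu(1+|\theta|_2)+b|\theta|_\infty,\qquad\rho^*=\rho(\theta^*)\le C_0\mathcal R .$$
Part (a) gives
$$|\hat\gamma-\hat A\theta^*|_\infty\le\rho^*.\tag{5}$$
As a function of $h$, the right side of (c) is the support function of the sum of an $\ell_\infty$-ball and a $\|\cdot\|_*$-ball. Hence every $v$ admits a decomposition
$$Ev=f+\chi,\qquad|f|_\infty\le\nu\mu(\|v\|+\mu|v|_1),\qquad\|\chi\|_*\le\nu\mu|v|_1.\tag{6}$$
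Since $\|e_j\|^2\le1+m_2$, we have $|\chi|_\infty\le C\|\chi\|_*$ and $|Ev|_\infty\le C\nu\mu|v|_1$. This last bound is the one used in [2]. Our improvements in $r$ come from treating $\chi$ separately.

## 3. Level-calibrated MU selector

For a block of weight $1$ and a level $\lambda>0$, let $\tilde\theta(\lambda)$ solve the convex program
$$\min\{|\theta|_1:\ |\hat\gamma-\hat A\theta|_\infty\le\lambda,\ \rho(\theta)\le\lambda\}.\tag{7}$$
The $\ell_2$- and $\ell_\infty$-norms enter here as a constraint, whereas [2] uses them as penalties. The next lemma needs no side condition.

**Lemma 4.** *Suppose that (5) and Lemma 3(c) hold, and let $\lambda\ge\rho^*$. If $\theta$ is feasible for (7), then $\Delta=\theta-\theta^*$ satisfies*
$$\mu|\Delta|_2+b|\Delta|_\infty\le2\lambda,\qquad|(\Psi+E)\Delta|_\infty\le4\lambda,\tag{8}$$
$$\Delta^T\Psi\Delta\le16\lambda|\Delta|_1+6\mu^2|\Delta|_1^2,\qquad\kappa_q|\Delta|_q\le C\{\lambda+(\mu+\omega)|\Delta|_1\}.\tag{9}$$
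*If $\theta=\tilde\theta(\lambda)$, then also*
$$\omega|\Delta|_1\le C_1\lambda,\qquad Q(\Delta)\le C\lambda^2/\omega.\tag{10}$$

*Proof.* Both $\theta$ and $\theta^*$ are feasible. This gives the first inequality in (8) and $|\hat A\Delta|_\infty\le2\lambda$, and these two give the second. With $P^2=\Delta^T\Psi\Delta$, Lemma 3(c) yields
$$P^2\le4\lambda|\Delta|_1+2\mu|\Delta|_1(|\Delta|_2+P)+\mu^2|\Delta|_1^2\le8\lambda|\Delta|_1+P^2/2+3\mu^2|\Delta|_1^2 .$$
This is the first part of (9). The second follows from Lemma 1(b) and $|E\Delta|_\infty\le C\mu|\Delta|_1$.

If $\theta=\tilde\theta(\lambda)$, then $|\theta|_1\le|\theta^*|_1$, so $\Delta\in C_J(1)$, where $J$ is the support of $\theta^*$. Thus $\mu|\Delta|_1\le2\sqrt s\,\mu|\Delta|_2\le4\sqrt s\,\lambda$. Both parts of Lemma 1(a) now give
$$c\,\omega|\Delta|_1^2\le P^2\le16\lambda|\Delta|_1+96m_2\lambda^2/\omega,$$
which implies (10). ∎

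Let $\hat\lambda$ be the largest point of the grid $\{2^j\mu:j\ge0\}$ at which $\rho(\tilde\theta(\lambda))\ge\lambda/4$. The point $\mu$ always qualifies, and $\tilde\theta(\lambda)=0$ for $\lambda\ge\max(\mu,|\hat\gamma|_\infty)$. So $\hat\lambda$ exists and is found by solving logarithmically many programs. We call $\hat\theta=\tilde\theta(\hat\lambda)$ the *level-calibrated MU selector*.

**Theorem 1.** *Assume (A1)–(A4), let $\theta^*$ be $s$-sparse, and suppose that*
$$b\le c_1\kappa_\infty,\qquad r(r+b)\le c_1\kappa_1\varphi\tag{11}$$
*for a small enough constant $c_1$. With probability at least $1-2\varepsilon$, the level-calibrated MU selector satisfies*
$$|\hat\theta-\theta^*|_1\le\frac{C\mathcal R}{\kappa_1},\qquad\frac1n|X(\hat\theta-\theta^*)|_2^2\le\frac{C\mathcal R^2}{\kappa_1},\tag{12}$$
$$|\hat\theta-\theta^*|_q\le C\Big(1+\frac r{\kappa_1}\Big)\frac{\mathcal R}{\kappa_q},\qquad1\le q\le\infty,\tag{13}$$
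$$|\hat\theta-\theta^*|_q\le C\Big(\frac1{\kappa_q}+\frac r{\kappa_1\varphi}\Big)\mathcal R,\qquad2\le q\le\infty.\tag{14}$$

*Proof.* We work on the event of Lemma 4. Step 1 bounds the error at every level above $\rho^*$, and Step 2 locates $\hat\lambda$.

*Step 1.* Let $\lambda\ge\rho^*$ and $\Delta=\tilde\theta(\lambda)-\theta^*$. By (9) and (10), the bounds (12) and (13) hold for $\Delta$ with $\lambda$ in place of $\mathcal R$.

Condition (11) gives $\mu^2\le C_0^2c_1\omega\varphi$. By (10) and Lemma 1(c),
$$\mu\|\Delta\|\le C\sqrt{c_1}\,\lambda,\qquad\mu^2|\Delta|_1\le C\lambda.\tag{15}$$
Decompose $E\Delta=f+\chi$ as in (6). Then (8), (10) and (15) give
$$|\Psi\Delta+\chi|_\infty\le C\lambda,\qquad\|\chi\|_*\le C\mu\lambda/\omega .$$
In particular $\|\chi\|_*\sqrt{\omega/\varphi}\le C\lambda$. Apply Lemma 2(b) with $B=0$ and with $\delta$ a large constant multiple of $\lambda$. The resulting $d$ satisfies $S(\Delta+d)\le C\lambda$ and $|d|_2\le C\mu\lambda/(\omega\varphi)$. For $q\ge2$, Lemma 1(b) gives
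$$|\Delta|_q\le|\Delta+d|_q+|d|_2\le C\lambda\Big(\frac1{\kappa_q}+\frac\mu{\omega\varphi}\Big).\tag{16}$$

*Step 2.* Combine (11), (15), and (16) with $q=\infty$. For small $c_1$ and every $\lambda\ge\rho^*$,
$$|\rho(\tilde\theta(\lambda))-\rho^*|\le\mu|\Delta|_2+b|\Delta|_\infty\le\lambda/8 .$$
Let $\lambda^*$ be the grid point in $[\rho^*,2\rho^*)$. Then $\rho(\tilde\theta(\lambda^*))\ge3\lambda^*/8$, so $\hat\lambda\ge\lambda^*$. The display therefore applies at $\hat\lambda$ and gives $\hat\lambda/4\le\rho^*+\hat\lambda/8$. Thus $\rho^*\le\hat\lambda\le8\rho^*$, and Step 1 completes the proof. ∎

Since $\kappa_1\le\kappa_\infty\le\varphi$, condition (3) implies (11). Theorem 1 therefore contains the bounds proved in [2] under (3).

By (4), the theorem gives (2) whenever $sr$ and $s^{1/q}b$ are small. For $q=\infty$, the admissible size $\bar\delta$ of bounded errors thus grows from the order $s^{-1/2}$ to a constant. Under the RE condition and for $q\ge2$, it suffices that $s^{1-1/q}r$ and $s^{1/q}b$ be small. Indeed, $sr^2\le(s^{1-1/q}r)^2$ and $srb=(s^{1-1/q}r)(s^{1/q}b)$, so (11) holds and (14) reduces to (2).

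*Remark 1.* When $p\ge2n$, assumption (1) itself forces $s^{1-1/q}\lesssim\sqrt n$. This is a limitation of the kind found in [7]. Let $\Pi$ be the orthogonal projector onto the kernel of the first $2n$ columns of $X$. Some $\Pi_{jj}$ is at least $1/2$, and $v=\Pi e_j$ has $|v|_1\le2\sqrt n|v|_\infty$. Lemma 1(a) and (b) then give $\kappa_q\le C\sqrt n/s$. So, for RE designs and $q\geq 2$, our condition on $r$ covers the whole range in which (1) can hold, up to a logarithmic factor.

If a number $0<\underline\kappa\le\kappa_1$ is known, Lepski's rule [9] dispenses with (11). Let $\check\lambda$ be the smallest grid point $\lambda$ at which (7) is feasible and
$$|\tilde\theta(\lambda)-\tilde\theta(\lambda')|_1\le2C_1\lambda'/\underline\kappa\quad\text{for all grid points }\lambda'\ge\lambda .$$

**Theorem 2.** *Assume (A1)–(A4) and let $\theta^*$ be $s$-sparse. With probability at least $1-2\varepsilon$, the error $\Delta=\tilde\theta(\check\lambda)-\theta^*$ satisfies, for all $1\le q\le\infty$,*
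$$|\Delta|_1\le\frac{C\mathcal R}{\underline\kappa},\qquad|\Delta|_q\le C\,\frac{1+sr}{s\underline\kappa}\,\frac{\mathcal R}{\kappa_q},\qquad\frac1n|X\Delta|_2^2\le C\Big(1+\frac{r^2}{\underline\kappa}\Big)\frac{\mathcal R^2}{\underline\kappa}.$$

*Proof.* By (10), the grid point $\lambda^*\in[\rho^*,2\rho^*)$ passes the test. Hence $\check\lambda\le\lambda^*$ and $|\Delta|_1\le3C_1\lambda^*/\underline\kappa$. The vector $\tilde\theta(\check\lambda)$ is feasible at level $\lambda^*$. The other two bounds follow from (9) and $\underline\kappa\le\omega\le m_2/s$. ∎

With $\underline\kappa\asymp1/s$, the bound (2) thus holds for $q=1$ with no side condition. Under (1) it holds for any $q$ if $sr\le1$, whatever the value of $b$.

## 4. Iteratively corrected MU selector

We now assume (A1′). By Remark 1, conditioning on $X$ and verifying (1) cannot give sup-norm bounds beyond $s\asymp\sqrt n$ when $p\ge2n$.

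Our approach is to remove the term $\chi$ in (6). By Lemma 2(a), it can be cancelled by a vector whose $\ell_1$-norm is smaller than $|\Delta|_1$ by a factor of order $r/\kappa_2$. Estimating this vector creates a new, smaller term of the same kind, and we iterate. Correcting a residual on fresh data is an idea we take from the golfing scheme [6] and the iterative Hessian sketch [13].

Let $K=\lceil\log_2n\rceil$. All blocks below are disjoint. A *pilot block* of weight $1$, with statistics $G_0,\hat\gamma_0$, is used to compute $\tilde\theta(\lambda)$ and the norm
$$M(v)=\mu\big\{|v|_2+(v^TG_0v)^{1/2}+4\mu|v|_1\big\}.$$

A *run* from a point $\theta^0$ first computes $g^0=\hat\gamma-\hat A\theta^0$ on a new block of weight $1$. For $k=1,\dots,K$, it then takes two new blocks of weight $\nu_k$, with matrices $\hat A_k'=A+E_k'$ and $\hat A_k''=A+E_k''$, and sets
$$d^k=\arg\min\{|d|_1:\ d\in\mathcal K_k,\ |g^{k-1}-\hat A_k'd|_\infty\le\tau_k+\delta_k\},$$
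$$\theta^k=\theta^{k-1}+d^k,\qquad g^k=g^{k-1}-\hat A_k''d^k,\qquad\tau_{k+1}=\tau_k+4\delta_k .$$
Its output is $\theta^K$. We use two schedules, each with a parameter $m>0$.

| Schedule | $\nu_k$ | $\delta_k$ | $\tau_1$ | $\mathcal K_k$ |
|---|---|---|---|---|
| I$(m)$ | $2^k$ | $2^{2-k}m$ | $2m$ | $\{d:M(d)\le4^{1-k}m\}$ |
| II$(m)$ | $K$ | $4Km$ | $2K^2m$ | $\{d:M(\theta^{k-1}+d-\theta^0)\le2m\}$ |

In both schedules, $\nu_kM(d)\le\delta_k$ for all $d\in\mathcal K_k$.

Let $\bar\lambda=2(\mu+|\hat\gamma_0|_\infty)$, and let $\Gamma_1,\Gamma_2$ be tuning constants. For each $\lambda=2^{-j}\bar\lambda$ with $0\le j\le2+\log_2(np)$, put $a=\Gamma_1\lambda$ and form two candidates:

1. the output of run I$(a)$ from $\tilde\theta(\lambda)$;
2. the output of run II$(a/K^2)$, started from the output of run II$(a)$ from $\tilde\theta(\lambda)$.

Each of the three runs has its own blocks, which are the same for all $\lambda$. Let $\mathcal L$ be the list of candidates. On a last block of weight $1$, compute $\hat g(\theta)=\hat\gamma-\hat A\theta$. The *iteratively corrected MU selector* is
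$$\hat\theta\in\arg\min\{|\theta|_1:\ \theta\in\mathcal L,\ |\hat g(\theta)|_\infty\le\Gamma_2\,\rho(\theta)\}.\tag{17}$$
It requires $O(\log n\log(np))$ second order cone programs. It uses at most $11n/16+5+6K$ rows, which is at most $n$ for $n\ge256$.

**Theorem 3.** *There are constants $\Gamma_1,\Gamma_2,c_1$ with the following property. Assume (A1′) and (A2)–(A4), with $n\ge256$ and $p\ge\log_2n$, and let $\theta^*$ be $s$-sparse. Suppose that $b\le c_1\kappa_\infty$ and that at least one of the following holds:*
$$\text{(i)}\ \ r^2\le c_1\kappa_1\varphi,\qquad\qquad\text{(ii)}\ \ r\log^4n\le c_1\kappa_2 .$$
*Then, with probability at least $1-2\varepsilon$, the error $\Delta=\hat\theta-\theta^*$ of (17) satisfies*
$$|\Psi\Delta|_\infty\le C\mathcal R,\qquad\Delta^T\Psi\Delta\le\frac{C\mathcal R^2}{\kappa_1},\qquad|\Delta|_q\le\frac{C\mathcal R}{\kappa_q}\quad\text{for all }1\le q\le\infty .$$

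*Proof.* By Lemma 1(b) and $Q\le S^2/\omega$, it suffices to show that $S(\Delta)\le C\rho^*$. Steps 1–4 produce one candidate with this property. Step 5 transfers it to $\hat\theta$. The constants are chosen in the order $\Gamma_1,\Gamma_2,c_1$.

Lemma 3 is always applied conditionally on $\widehat D$ and on the earlier blocks. We analyze the runs for one value of $\lambda$ only, and this value is determined by the pilot block. The lemma is used at most $10+9K+|\mathcal L|\le25p$ times, which gives the stated probability.

*Step 1: the pilot block.* Lemma 3(c) with $h=v$ gives
$$(\|v\|-\mu|v|_1)^2\le|v|_2^2+v^TG_0v+2\mu^2|v|_1^2,\qquad v^TG_0v\le C(\|v\|+\mu|v|_1)^2 .$$
Therefore
$$\mu(\|v\|+\mu|v|_1)\le M(v)\le C\mu(\|v\|+\mu|v|_1).\tag{18}$$
Put $\eta_1=\mu/\sqrt{\omega\varphi}$, $\eta_2=\mu/\kappa_2$ and $\eta=\min(\eta_1,\eta_2)$. Under (i) or (ii), $\eta\le C\sqrt{c_1}$. For small $c_1$, Lemma 1(b) and (d) give
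$$\mu^2\le\omega,\qquad M(v)\le C\eta S(v),\qquad M(v)+b|v|_\infty\le\alpha S(v),\tag{19}$$
where $\alpha=C\sqrt{c_1}\le1/8$.

Since $\theta^*$ is $s$-sparse, $S(\theta^*)\le2|\Psi\theta^*|_\infty$. Thus $\rho^*\le\mu+|\Psi\theta^*|_\infty/4$. By (5) and Lemma 3(b) applied to $\theta^*$,
$$|\hat\gamma_0-\Psi\theta^*|_\infty\le\rho^*+\alpha S(\theta^*)\le\mu+|\Psi\theta^*|_\infty/2 .$$
It follows that $\bar\lambda\ge\max(2\mu,|\Psi\theta^*|_\infty)\ge\rho^*$. Also, as $m_2\le\mu\sqrt n$,
$$\bar\lambda\le4\mu+3m_2\sqrt p\,|\theta^*|_2\le4\sqrt{np}\,\rho^*.$$
So the grid contains some $\lambda\in[\rho^*,2\rho^*)$, which we now fix. By (8), (10), (18) and $\mu^2\le\omega$, we can choose $\Gamma_1$ so that $a=\Gamma_1\lambda$ satisfies
$$\rho^*\le a,\qquad M(\tilde\theta(\lambda)-\theta^*)\le a,\qquad\omega|\tilde\theta(\lambda)-\theta^*|_1\le a.\tag{20}$$

*Step 2: a general run.* Write $\Delta^k=\theta^k-\theta^*$ and
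$$\mathcal F_k=\{d\in\mathcal K_k:\ |g^{k-1}-Ad|_\infty\le\tau_k\}.$$
Suppose that $\rho^*+M(\Delta^0)\le\tau_1$ and $-\Delta^0\in\mathcal K_1$. On the first block of the run, $g^0+A\Delta^0=\hat\gamma-\hat A\theta^*-E\Delta^0$. Its sup-norm is at most $\tau_1$ by (5) and Lemma 3(b). Hence $-\Delta^0\in\mathcal F_1$.

The vector $d^k$ is independent of $E_k''$, so $|E_k''d^k|_\infty\le\nu_kM(d^k)\le\delta_k$. Since $g^k+A\Delta^k=g^{k-1}+A\Delta^{k-1}-E_k''d^k$, we get
$$|g^k+A\Delta^k|_\infty\le\tau_{k+1}.\tag{21}$$

Suppose that $\mathcal F_k\ne\emptyset$. Its element $d^*$ of least $\ell_1$-norm is independent of $E_k'$. Hence $|E_k'd^*|_\infty\le\delta_k$, and $d^*$ is feasible for the program defining $d^k$. Write $g^k=(g^{k-1}-\hat A_k'd^k)+E_k'd^k-E_k''d^k$ and apply (6) to $E_k'd^k$. We obtain a vector $\chi^k$ such that
$$|d^k|_1\le\min_{d\in\mathcal F_k}|d|_1,\qquad|g^k-\chi^k|_\infty\le\tau_k+3\delta_k,\qquad\|\chi^k\|_*\le\nu_k\mu|d^k|_1.\tag{22}$$
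In particular, $|\chi^k-Ad|_\infty\le\delta_k$ implies $|g^k-Ad|_\infty\le\tau_{k+1}$.

Finally, $\mu\le\omega/\mu\le\sqrt n\,\omega$. If $\mathcal F_K\ne\emptyset$, then (21), (22) and the first claim of Lemma 2 give
$$S(\Delta^K)\le4\tau_{K+1}+2\omega|\Delta^K|_1+C\sqrt n\,\nu_K\,\omega|d^K|_1.\tag{23}$$

*Step 3: case (i).* Consider run I$(a)$. Step 2 applies by (20), and $\tau_{K+1}\le18a$. We show by induction that $\mathcal F_k\ne\emptyset$ and $\omega|d^k|_1\le16^{1-k}a$. For $k=1$, this follows from $-\Delta^0\in\mathcal F_1$.

If the claim holds for $k$, then $\|\chi^k\|_*\le16\cdot8^{-k}\mu a/\omega$. Thus $\|\chi^k\|_*\sqrt{\omega/\varphi}\le16\eta_18^{-k}a$, and for small $c_1$ Lemma 2(b) applies with $\delta=\delta_k$. It gives $d$ with
$$|\chi^k-Ad|_\infty\le\delta_k,\qquad\mu\|d\|\le C\eta_1^28^{-k}a,\qquad\omega|d|_1\le C\eta_1^232^{-k}a .$$
For small $c_1$, we get $\omega|d|_1\le16^{-k}a$ and, by (18) and (19), $M(d)\le4^{-k}a$. So $d\in\mathcal F_{k+1}$, and the claim holds for $k+1$.

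Summing over $k$ gives $\omega|\Delta^K|_1\le3a$. Since $2^K\ge n$, (23) yields $S(\Delta^K)\le Ca$.

*Step 4: case (ii).* Here $K^4\eta_2\le Cc_1$. Consider a run II$(m)$ whose starting point satisfies
$$M(\Delta^0)\le m,\qquad\rho^*\le K^2m,\qquad\omega|\Delta^0|_1\le3K^2m.\tag{24}$$
Step 2 applies, and $\tau_{K+1}\le18K^2m$. We show by induction that $\mathcal F_k\ne\emptyset$ and $|d^k|_1\le2^{1-k}|\Delta^0|_1$. The case $k=1$ again follows from $-\Delta^0\in\mathcal F_1$.

Suppose that the claim holds up to $k$. For small $c_1$, Lemma 2(a) gives $d$ with
$$|d|_1\le CK\eta_2|d^k|_1\le\tfrac12|d^k|_1,\qquad|\chi^k-Ad|_\infty\le CK\eta_2\,\omega|d^k|_1\le CK^3\eta_2m\le\delta_k .$$
It remains to check that $d\in\mathcal K_{k+1}$. By (21), $|A(\Delta^k+d)|_\infty\le2\tau_{k+1}$. Also $\omega|\Delta^k+d|_1\le3\omega|\Delta^0|_1\le9K^2m$. Hence $S(\Delta^k+d)\le CK^2m$, and (19) gives $M(\Delta^k+d)\le C\eta_2K^2m\le m$. Therefore
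$$M(\theta^k+d-\theta^0)\le M(\Delta^k+d)+M(\Delta^0)\le2m .$$
So $d\in\mathcal F_{k+1}$, and the induction is complete. With (23), we conclude that (24) implies
$$|\Delta^K|_1\le3|\Delta^0|_1,\qquad S(\Delta^K)\le CK^2m.\tag{25}$$

By (20), the first run satisfies (24) with $m=a$. By (25) and (19), the error $\Delta'$ of its output has $\omega|\Delta'|_1\le3a$ and $M(\Delta')\le C\eta_2K^2a\le a/K^2$. So the second run satisfies (24) with $m=a/K^2$, and its output has $S(\Delta^K)\le Ca$.

*Step 5: selection.* In either case, some $\theta^\circ\in\mathcal L$ has $S(\theta^\circ-\theta^*)\le C_2\rho^*$, where $C_2$ does not depend on $\Gamma_2$ or $c_1$. The list is independent of the last block. By (5), Lemma 3(b) and (19), every $\theta\in\mathcal L$ satisfies
$$|\hat g(\theta)+\Psi(\theta-\theta^*)|_\infty\le\rho^*+\alpha S(\theta-\theta^*),\qquad|\rho(\theta)-\rho^*|\le\alpha S(\theta-\theta^*).\tag{26}$$
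Take $\Gamma_2=2+4C_2$ and $\alpha\le1/(4\Gamma_2+4)$. Then $\rho(\theta^\circ)\ge\rho^*/2$ and $|\hat g(\theta^\circ)|_\infty\le(1+2C_2)\rho^*$, so $\theta^\circ$ is feasible in (17).

Consequently $|\hat\theta|_1\le|\theta^*|_1+C_2\rho^*/\omega$. With $J$ the support of $\theta^*$, this gives
$$|\Delta_{J^c}|_1\le|\Delta_J|_1+C_2\rho^*/\omega .$$
If $\Delta\in C_J(u')$, then $\omega|\Delta|_1\le|\Psi\Delta|_\infty$. Otherwise $(u'-1)|\Delta_J|_1\le C_2\rho^*/\omega$, and so $\omega|\Delta|_1\le C\rho^*$. In both cases, (26) and the constraint in (17) give
$$S(\Delta)\le2|\Psi\Delta|_\infty+C\rho^*\le2(\Gamma_2+1)\{\rho^*+\alpha S(\Delta)\}+C\rho^*\le\tfrac12S(\Delta)+C\rho^*.\qquad∎$$

The last two rows of the table in Section 1 follow from (4). If $\kappa_\infty\ge c$, then $\varphi\ge c$, and condition (i) reads $s\log(p/\varepsilon)\lesssim n$.

As an example, take the design used in the simulations of [2], with $\Psi_{jk}=\varrho^{|j-k|}$ and $0\le\varrho<1$. The rows of $\Psi^{-1}$ have $\ell_1$-norm at most $(1+\varrho)/(1-\varrho)$, so $\kappa_\infty\ge(1-\varrho)/(1+\varrho)$. Theorem 3 gives (2) for all $q$ when $s\lesssim n/\log p$ and $b\lesssim1$. Condition (3) requires $s\lesssim\sqrt{n/\log p}$ and $b\lesssim1/s$.

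## 5. Lower bounds

The next theorem isolates each of the two side conditions. In case (a) the sample size may be arbitrarily large. In case (b) the noise variances are known exactly.

**Theorem 4.** *Fix $1\le q<\infty$, $u>1$ and $\varepsilon$. Let $k$ be a large enough integer and $p=k+1$. Consider either of the following settings:*

(a) $\widehat D=0$, $|W|_\infty\le\bar\delta$, $b=\bar\delta^2=k^{-1/q}$, *and any* $n\ge k^{2/q}$;

(b) $\widehat D=D=I$, $b=0$, *and* $n=\lceil k^{2/q}\rceil$.

*There are two models, with $s=1$ and $s=k$, that satisfy (A1′), (A2)–(A4) and (1) with constants depending only on $u$, and have the following property. For every estimator $\hat\theta$, in at least one of the models, with probability at least $1/4$,*
$$|\hat\theta-\theta^*|_q\ge c\,\frac{k^{\min(1/q,1/2)}}{\sqrt{\log(p/\varepsilon)}}\ s^{1/q}\mathcal R.\tag{27}$$
*In case (a) with $n$ large enough, every estimator also satisfies (27) with probability at least $1/4$ for some deterministic design obeying (1).*

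*Proof.* *Step 1: the models.* Index the coordinates by $0,\dots,k$. Let $(x_1,\dots,x_k)$ be centered Gaussian with covariance $I+\mathbf 1\mathbf 1^T$, and let $\bar x=k^{-1}\sum_{j\ge1}x_j$. Let the regression noise be standard normal, and put $H=u+2$. Let $\zeta$ be independent of these variables. In case (a), $\zeta$ is a random sign and $\beta=b$. In case (b), $\zeta$ is standard normal and $\beta=n^{-1/2}$. Define

- Model 1: $x_0=H\bar x$ and $\theta^*=\sqrt k\,e_0$;
- Model 2: $x_0=H\bar x+\sqrt\beta\,\zeta$ and $\theta^*=Hk^{-1/2}(0,1,\dots,1)$.

In both models $y=\sqrt k\,H\bar x+\xi$.

In case (a), take $w=\sqrt\beta\,\zeta e_0$ in Model 1 and $w=0$ in Model 2. The observations then have the same law.

In case (b), take $w\sim\mathcal N(0,I)$ in both models. Given the other observed variables and $x_1,\dots,x_k$, only the variance of $z_0$ differs, being $1$ or $1+\beta$. The Kullback–Leibler divergence of Model 2 from Model 1 is therefore at most $n\beta^2/4=1/4$. The total variation distance is below $1/2$.

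The two parameters are at $\ell_q$-distance at least $\sqrt k$. So in one of the models $|\hat\theta-\theta^*|_q\ge\sqrt k/2$ with probability at least $1/4$. In case (a) this probability is at least $1/2$.

*Step 2: the sensitivities.* Given $v$, put $t_j=v_j+Hv_0/k$ for $j\ge1$. In Model 1,
$$v^T\Psi v=\Big(\sum_jt_j\Big)^2+\sum_jt_j^2 .$$
Let $v\in C_J(u)$ with $|J|=1$ and $|v|_\infty=1$, so that $|v|_1\le1+u$. If $|v_0|=1$, then $|\sum_jt_j|\ge1$. Otherwise some $|t_j|\ge1-H/k\ge1/2$. Hence $|\Psi v|_\infty|v|_1\ge1/4$, and $\kappa_q(1,u)\ge(1+u)^{-2}/4$.

In Model 2, the vector $h=(1,-H/k,\dots,-H/k)$ satisfies $\Psi h=\beta e_0$. Suppose that $|\Psi v|_\infty\le1$. Then $\beta|v_0|=|h^T\Psi v|\le1+H$. For $j\ge1$ we have $(\Psi v)_j=t_j+\sum_it_i$. Summing over $j$ gives $|\sum_it_i|\le1$, so $|t_j|\le2$. Since $v=v_0h+(0,t)$,
$$|v|_q\le(1+H)^2/\beta+2k^{1/q}\le Ck^{1/q}.$$
So (1) holds in both models.

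*Step 3: conclusion.* Let $L=\log(p/\varepsilon)$. Then $r\le k^{-1/q}\sqrt L$ and $b\le k^{-1/q}$. The quantity $s^{1/q}\mathcal R$ is at most $3k^{1/2-1/q}\sqrt L$ in Model 1 and at most $(1+2H)\sqrt L$ in Model 2. Comparing with $\sqrt k/2$ proves (27).

In case (a), let $n\to\infty$ with $k$ fixed. Then $X^TX/n\to\Psi$, and the sensitivities are continuous in the matrix. With probability at least $3/4$, the realized $X$ satisfies (1) and the bound on the diagonal, up to factors of $2$. The large error has probability at least $1/2$ in one of the models. Its conditional probability is therefore at least $1/4$ for some such $X$. ∎

*Remark 2.* Under (A4), the term $s^{1/q}b|\theta^*|_\infty$ in (2) cannot be reduced, even when $s$ is known. Let $b\le1/2$, let $s$ be even, and split the support into halves $J_1,J_2$. In model $i$, take independent Gaussian coordinates as follows. On $J_i$, let $x_j$ and $w_j$ have variances $1-b$ and $b$, and let $\theta_j^*=t/(1-b)$. Elsewhere, let $x_j$ have variance $1$ and $w_j=0$, with $\theta_j^*=t$ on the other half. The two Gaussian laws of $(y,z)$ coincide, and the parameters are at $\ell_q$-distance $s^{1/q}b|\theta^*|_\infty$. For the optimality of the other term, see [3].

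Three questions remain open. For deterministic designs without the RE condition and $q>1$, we do not know whether $sr\lesssim1$ can be relaxed. We do not know whether the factor $\log^4n$ in Theorem 3(ii) is needed. For $q>2$, we have not shown that $sr^2\lesssim1$ is necessary for (2).

## Appendix: Proofs of the preliminary lemmas

**Proof of Lemma 1.** (a) We may assume $J\neq\emptyset$. Fix signs $\zeta_j$ for $j\in J$, and let $F(v)=u'\sum_{j\in J}\zeta_jv_j-|v_{J^c}|_1$. This function is concave and positively homogeneous. The form $v^T\Psi v$ attains its minimum on the polyhedron $\{F\ge1\}$ at some $v^0$, because a linear image of a polyhedron is closed.

The Karush–Kuhn–Tucker conditions give $\Psi v^0=tg$ with $t\ge0$ and $t(F(v^0)-1)=0$, where $g$ is a supergradient of $F$ at $v^0$. We have $g^Tv^0=F(v^0)$ and $|g|_\infty\le u'$, so the minimum equals $t$. Moreover, $v^0\in C_J(u')$ and $|v^0|_1\ge1/u'$. Hence
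$$tu'\ge|\Psi v^0|_\infty\ge\omega/u' .$$
By homogeneity, $u'^2v^T\Psi v\ge\omega F(v)_+^2$ for all $v$. Taking $\zeta$ to be the signs of $v_J$ gives the first claim. Now apply this claim to a vector of independent random signs on $s$ coordinates and take expectations. We get $\omega s^2\le m_2s$.

(b) Choose $J$ and $\bar v\in C_J(u')$ with $|\bar v|_1=1$ and $|\Psi\bar v|_\infty=\omega$. Then $u|\bar v_J|_1-|\bar v_{J^c}|_1\ge(u-u')/(1+u')$. For $t=u(1+u')|v|_1/(u-u')$, both vectors $v\pm t\bar v$ therefore lie in $C_J(u)$. Their average is $v$, so
$$\kappa_q|v|_q\le\tfrac12\sum_\pm|\Psi(v\pm t\bar v)|_\infty\le|\Psi v|_\infty+t\omega\le CS(v).$$

(c) Testing with $e_1$ gives $\varphi\le m_2$. So it suffices to prove $\varphi|v|_2^2\le CQ(v)$. Since $\bar v^T\Psi\bar v\le\omega$, the averaging in (b) gives
$$\sqrt{\kappa_{RE}}\,|v|_2\le(v^T\Psi v)^{1/2}+t\sqrt\omega\le CQ(v)^{1/2}.$$
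To treat $\kappa_\infty$, let $m$ be the minimum of $Q$ on the Euclidean unit sphere, attained at $v$. For every $h$, we have $Q(h)\ge m|h|_2^2\ge Q(v)+2mv^T(h-v)$. Thus $2mv$ is a subgradient of $Q$ at $v$, and
$$|\Psi v|_\infty\le m|v|_\infty+\omega|v|_1 .$$
Also $\omega|v|_1^2\le m|v|_2^2\le m|v|_1|v|_\infty$. Hence $S(v)\le3m|v|_\infty$, and (b) gives $\kappa_\infty\le Cm$.

(d) On the cones, $|v|_1\le(1+u)\sqrt s|v|_2$. So $\kappa_2^2\le(1+u)^2s\kappa_1^2\le C\omega$ by (a), while $\omega\varphi\le m_2\omega$. The second claim follows from these bounds, (b), (c) and $Q\le S^2/\omega$. ∎

**Proof of Lemma 2.** For small $c_1$, Lemma 1(b) and (c) give $|Bv|_\infty\le S(v)/2$ and $|v^TBv|\le Q(v)/2$. The first claim follows.

(a) By Lemma 1(d), for all $v$,
$$\chi^Tv\le\|\chi\|_*\|v\|\le t(|Av|_\infty+\omega|v|_1),\qquad t=C\|\chi\|_*/\kappa_2 .$$
Since $A$ is symmetric, the right side is the support function of the compact convex set $\{Ad+f:|d|_1\le t,\ |f|_\infty\le t\omega\}$. So $\chi$ belongs to this set.

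(b) Consider the function
$$d\mapsto\tfrac12d^TAd+\tfrac\omega2|d|_1^2+\tfrac\delta2|d|_1-\chi^Td .$$
It is at least $Q(d)/4+\delta|d|_1/2-\|\chi\|_*\|d\|$, so it has a global minimizer $d$. The minimum is at most the value $0$ taken at the origin. By Lemma 1(c),
$$\|d\|\le C\|\chi\|_*/\varphi,\qquad\omega|d|_1^2+\delta|d|_1\le C\|\chi\|_*^2/\varphi .$$
In particular, $\omega|d|_1\le C\|\chi\|_*\sqrt{\omega/\varphi}\le\delta/2$. The first order condition gives $|\chi-Ad|_\infty\le\omega|d|_1+\delta/2\le\delta$. ∎

**Proof of Lemma 3.** Let $N$ be the size of the block, $L=\log(p/\varepsilon)$ and $r_N^2=L/N\le16\nu r^2$. For fixed $h,v$ and $t>0$,
$$\mathbb P\Big(|h^TEv|>C\|h\|\|v\|\big(\sqrt{t/N}+t/N\big)\Big)\le6e^{-t}.\tag{28}$$
Under (A1′), this is Bernstein's inequality for the sub-exponential products $(z_i^Th)(z_i^Tv)$. Under (A1), $h^TEv$ is a sum of three averages. Those of $(x_i^Th)(w_i^Tv)$ and $(x_i^Tv)(w_i^Th)$ are $\sigma_*\|h\|\|v\|n^{-1/2}$-sub-gaussian. Bernstein's inequality applies to the centered average of $(w_i^Th)(w_i^Tv)$.

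Part (b) follows by taking $h=e_j$ and $t=CL$, with a union bound over $j$. In (a), the vector to be bounded is the centered average of $z_i(\xi_i-w_i^T\theta^*)$. The second factor is $C(1+|\theta^*|_2)$-sub-gaussian, so the same argument applies.

For (c), we pass from sparse to general vectors by Maurey's method, as in [12]. Put $\psi(x)=x+x^2$. The $\|\cdot\|$-unit sphere of a coordinate subspace of dimension $k$ has a $1/4$-net with at most $9^k$ points. Apply (28) with $t=C(k+l)L$, and take a union bound over nets, supports and $k,l\ge1$. With the required probability,
$$|h^TEv|\le C\|h\|\|v\|\,\psi(r_N\sqrt{k+l})\tag{29}$$
for all $k,l$, all $k$-sparse $h$ and all $l$-sparse $v$.

Now let $\|h\|=\|v\|=1$. Put $k=\lceil(1+m_2)|h|_1^2\rceil$. Since $1=\|h\|^2\le(1+m_2)|h|_1^2$, we have $k\le2(1+m_2)|h|_1^2$. Let $\tilde h$ be the average of $k$ independent vectors, each equal to $|h|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/|h|_1$. Then $\tilde h$ is $k$-sparse, $\mathbb E\tilde h=h$, and
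$$\mathbb E\|\tilde h\|^2\le1+(1+m_2)|h|_1^2/k\le2 .$$
Construct $\tilde v$ independently in the same way. Averaging (29) over $\tilde h$ and $\tilde v$ gives
$$|h^TEv|\le C\psi(x+x'),\qquad x=r_N|h|_1,\quad x'=r_N|v|_1 .$$
If $x+x'\le1$, this is at most $C(x+x')$. Otherwise, we use the same bound with equal arguments to get $h^TGh\le C(1+x)^2$ and $v^TGv\le C(1+x')^2$. The Cauchy–Schwarz inequality for $G$ and for $\Psi+D$ then gives
$$|h^TEv|\le C(1+x)(1+x')\le C(2x+2x'+xx').$$
In both cases, (c) follows from $r_N^2\le16\nu r^2$ when $C_0$ is large enough. ∎
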